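\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage[margin=0.73in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Proof of the Optimal Demand Private Caching Rate for Small Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider coded caching with $N$ files and $K\ge 2$ users, where no user may learn anything about the other demands, even if it knows all the files. Namboodiri and Rajan showed that, in the limit of large files, the optimal rate is $N(1-M)$ for cache memory $M\le \frac{1}{K(N-1)+1}$. Their proof combines an MDS code, a reduction through $KN$ virtual users and a lower bound of Yan and Tuninetti. We give a self-contained proof that relies on none of these. Each user caches one XOR of subfiles, decodability is one identity, privacy follows from a one-time pad, and the converse takes two entropy inequalities. Under the same assumptions, the argument gives the optimal rate $N(1-M)$ for all $M\le\frac{1}{K+1}$, which is a longer interval when $N\ge3$.
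\end{abstract}

\section{Introduction}
\label{intro}

In coded caching, introduced by Maddah-Ali and Niesen \cite{MAN}, a server fills the caches of its users in advance so that one broadcast can later serve several of them. Yu, Maddah-Ali and Avestimehr found the best rate for uncoded placement \cite{YMA}. For small caches, Chen, Fan and Letaief did better by storing sums of subfiles \cite{CFL}.

To decode in these schemes, a user needs to know what the others have requested. Wan and Caire \cite{WC} and Kamath \cite{Kam} hid the requests among those of virtual users, a method developed further in \cite{KRD,AST,GRK}. Yan and Tuninetti \cite{YT} masked the requests with random keys instead. They also proved a lower bound for schemes that stay private when the files are known, which is the notion of privacy used here. Under this notion, Namboodiri and Rajan \cite{NR} found the optimal rate $N(1-M)$ for $N$ files, $K\ge2$ users and memory $M\le\frac{1}{K(N-1)+1}$. Lu, Liu and Kang \cite{LLK} reached the same memory-rate pair with a different virtual user scheme. Lu \textit{et al.} \cite{LLKL} extended the formula to $M\le\frac1{K+1}$ for $N\le K$, under a weaker notion of privacy. For recent results on large caches, see \cite{XCCX}.

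This paper proves the theorem of \cite{NR} by a direct binary construction and a short converse. The construction caches the sum of two known objects, the coded packet of \cite{CFL} and a privacy key of \cite{YT}. It works for all $M\le\frac1{K+1}$.

\section{Preliminaries}
\label{prelim}

Write $[N]=\{1,\dots,N\}$, let $\oplus$ denote bitwise XOR, and let $\be_n$ be the $n$-th unit vector of $\mathbb{F}_2^N$. A server holds $N$ independent files $\bW=(W_1,\dots,W_N)$, each uniform on $\mathbb{F}_2^F$, and private randomness $P$. User $k\in[K]$ has a demand $d_k$, which takes every value in $[N]$ with positive probability. The variables $\bW,P,d_1,\dots,d_K$ are mutually independent. We write $\bd$ for the vector of demands and $\bd_{\tilde k}$ for that vector with $d_k$ removed.

In the placement phase, user $k$ receives a cache content $Z_k$, which is a function of $(\bW,P)$. In the delivery phase, the server learns $\bd$ privately and broadcasts a function $X$ of $(\bW,P,\bd)$. A $(K,N)$ demand private scheme must satisfy, for every $k\in[K]$, the decodability and privacy conditions of \cite{NR}:
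\begin{align}
H(W_{d_k}\mid Z_k,d_k,X)&=0, \label{dec}\\
I(\bd_{\tilde k}\,;\,d_k,Z_k,X\mid \bW)&=0. \label{priv}
\end{align}
A pair $(M,R)$ is achievable if there are such schemes, with $F\to\infty$, whose caches have at most $MF+o(F)$ bits and whose broadcast has at most $RF+o(F)$ bits. The least achievable $R$ at memory $M$ is $R^{p*}_{K,N}(M)$. The $o(F)$ terms express the usual convention of neglecting keys and headers of fixed length. The scheme of \cite{NR} uses this convention too, and it cannot be avoided (Remark \ref{header}).

The result to be proved is the following.

\begin{thm}(Theorem 4 in \cite{NR})
\label{old}
Let $M_0=\frac{1}{K(N-1)+1}$. The pair $(M_0,N(1-M_0))$ is achievable. If $K\ge2$, then
$$R^{p*}_{K,N}(M)=N(1-M),\qquad 0\le M\le M_0.$$
\end{thm}

The converse in \cite{NR} is the case $l=N$ of the following bound of Yan and Tuninetti \cite{YT}: for $K,N\ge2$ and $l\in[N]$,
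\begin{equation}
\label{ytbound}
R^{p*}_{K,N}(M)\ge l+\frac{\min\{l+1,K\}(N-l)}{N-l+\min\{l+1,K\}}-lM.
\end{equation}
Our proof does not use \eqref{ytbound}.

\begin{rem}
The hypothesis $K\ge2$ is explicit in \cite{YT} and implicit in \cite{NR}. It is needed whenever $N\ge2$. A single user makes \eqref{priv} vacuous, and sending the requested file gives $R^{p*}_{1,N}(0)\le1<N$.
\end{rem}

Our contributions are as follows.
\begin{itemize}
\item We give a binary scheme that satisfies \eqref{dec} and \eqref{priv} and achieves $(M,N(1-M))$ for all $K$, $N$ and $M\le\frac1{K+1}$.
\item We give a direct proof of the known bound $R\ge N(1-M)$ for $K\ge2$.
\item We deduce Theorem \ref{old}, and for $K\ge2$ the same formula on $[0,\frac1{K+1}]$.
\end{itemize}
Section \ref{results} contains the proofs and a comparison with earlier ones. Section \ref{examples} works through two examples.

\section{Main Results}
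\label{results}

\begin{lem}
\label{ach}
For all $K,N\ge1$ and $0\le M\le\frac1{K+1}$, the pair $(M,N(1-M))$ is achievable by a $(K,N)$ demand private scheme.
\end{lem}

\begin{proof}
The broadcast will determine each file $W_n$ up to one subfile $W_{n,0}$. The cache of a user will supply this subfile for the file it wants.

\subsection{Placement Phase}
Let $\ell=\lfloor MF\rfloor$. Cut each file $W_n$ into $K+1$ subfiles $W_{n,0},W_{n,1},\dots,W_{n,K}$ of $\ell$ bits and a remainder $V_n$ of $F-(K+1)\ell\ge0$ bits. The randomness $P$ consists of independent uniform keys $\bp_k=(p_{1,k},\dots,p_{N,k})\in\mathbb{F}_2^N$, $k\in[K]$. User $k$ stores only
\begin{equation}
\label{cache}
Z_k=\bigoplus_{n=1}^N\bigl(W_{n,k}\oplus p_{n,k}W_{n,0}\bigr).
\end{equation}

\subsection{Delivery Phase}
Put $\bq_k=(q_{1,k},\dots,q_{N,k})=\bp_k\oplus\be_{d_k}$. The broadcast $X$ consists of $\bq=(\bq_1,\dots,\bq_K)$, the remainders $V_1,\dots,V_N$, and the packets
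\begin{equation}
\label{packets}
Y_{n,k}=W_{n,k}\oplus q_{n,k}W_{n,0},\qquad n\in[N],\ k\in[K].
\end{equation}

\subsection{Decodability}
The vectors $\bp_k$ and $\bq_k$ differ exactly in position $d_k$. Hence user $k$ can compute
\begin{equation}
\label{identity}
Z_k\oplus\bigoplus_{n=1}^N Y_{n,k}=\bigoplus_{n=1}^N(p_{n,k}\oplus q_{n,k})W_{n,0}=W_{d_k,0}.
\end{equation}
It then obtains $W_{d_k,j}=Y_{d_k,j}\oplus q_{d_k,j}W_{d_k,0}$ for every $j\in[K]$, and reads $V_{d_k}$ from $X$. This proves \eqref{dec}.

\subsection{Privacy}
For each value of $(\bW,\bd)$, the vector $\bq$ is a translate of the uniform vector $(\bp_1,\dots,\bp_K)$, so it is uniform. Thus $\bW,\bq,d_1,\dots,d_K$ are mutually independent. Both $X$ and $Z_k$ are functions of $(\bW,\bq,d_k)$, the latter because $\bp_k=\bq_k\oplus\be_{d_k}$. Therefore
$$I(\bd_{\tilde k};d_k,Z_k,X\mid\bW)\le I(\bd_{\tilde k};d_k,\bq\mid\bW)=0,$$
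which is \eqref{priv}.

\subsection{Rate Calculation}
Each cache holds $\ell\le MF$ bits. The packets and remainder of one file take $F-\ell$ bits, and $\bq$ takes $KN$ bits. So $X$ has $N(F-\ell)+KN=N(1-M)F+O(1)$ bits.
\end{proof}

\subsection{Optimality}
The next lemma is the case $l=N$ of \eqref{ytbound}. Its first step, that the broadcast is independent of a demand, is noted in \cite[Remark 1]{YT}.

\begin{lem}
\label{conv}
If $K\ge2$, every achievable pair $(M,R)$ satisfies $R\ge N(1-M)$.
\end{lem}

\begin{proof}
Condition \eqref{priv} for user 2 gives $I(d_1;X\mid\bW)=0$. Since also $I(d_1;\bW)=0$, the demand $d_1$ is independent of $(\bW,X)$. On the event $d_1=n$, the pair $(Z_1,X)$ determines $W_n$ by \eqref{dec}. Hence, for every $n\in[N]$,
\begin{align}
H(W_n\mid X)&=H(W_n\mid X,d_1=n)\nonumber\\
&\le H(Z_1\mid d_1=n)\le MF+o(F). \label{onefile}
\end{align}
It follows that
\begin{align*}
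NF=H(\bW)&\le H(X)+\sum_{n=1}^N H(W_n\mid X)\\
&\le RF+NMF+o(F).
\end{align*}
Divide by $F$ and let $F\to\infty$.
\end{proof}

\begin{thm}
\label{main}
For $K\ge2$ and $N\ge1$, under \eqref{dec} and \eqref{priv},
\begin{equation}
\label{formula}
R^{p*}_{K,N}(M)=N(1-M),\qquad 0\le M\le\tfrac1{K+1}.
\end{equation}
Moreover, Theorem \ref{old} holds.
\end{thm}

\begin{proof}
Lemmas \ref{ach} and \ref{conv} give \eqref{formula}. Lemma \ref{conv} is also the converse in Theorem \ref{old}, so it remains to achieve $(M,N(1-M))$ for $M\le M_0$ and any $K\ge1$. If $N\ge2$, then $M_0\le\frac1{K+1}$ and Lemma \ref{ach} applies. If $N=1$, the demands are constant and \eqref{priv} is automatic. In that case every user caches the first $\lfloor MF\rfloor$ bits of the file and the server sends the rest.
\end{proof}

The proof is now complete, and nothing in it depends on the following remarks.

\begin{rem}
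The scheme also resists collusion. The joint view of a set $S$ of users is a function of $(\bW,\bq,(d_k)_{k\in S})$, and this tuple is independent of the demands outside $S$.
\end{rem}

\begin{rem}
\label{header}
For $K,N\ge2$ and $M>0$, no scheme has caches of $MF$ bits and a broadcast of $N(1-M)F$ bits with no overhead at all. In such a scheme, \eqref{onefile} would give $I(\bW;X)\ge N(1-M)F\ge H(X)$, so $X$ would be a function of $\bW$. Then $(\bW,Z_1,X)$ would be independent of $d_1$, and $(Z_1,X)$ would determine every file. This requires $M+N(1-M)\ge N$, which is false.
\end{rem}

\begin{rem}
For $K,N\ge2$, known bounds show that the interval in \eqref{formula} cannot be enlarged. They can be written as
$$R^{p*}_{K,N}(M)\ge N(1-M)+c\left(M-\tfrac1{K+1}\right)$$
with $c>0$. For $K\le N$, the choice $l=N-1$ in \eqref{ytbound} gives $c=1$. Theorem 3 of \cite{LLKL}, whose privacy condition is implied by \eqref{priv}, gives $c=1$ for $N\le K\le 2N-2$ and $c=\frac{2N}{K+2}$ for $K>2N-2$.
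\end{rem}

\subsection{Performance Comparison}
We first identify what is borrowed, and then compare with the earlier routes to Theorem \ref{old}. Let $K,N\ge2$.

\begin{itemize}
\item The cache \eqref{cache} is the sum of $\bigoplus_n W_{n,k}$, which is the cache content of \cite{CFL}, and $\bigoplus_n p_{n,k}W_{n,0}$, which is a privacy key in the sense of \cite{YT}. The masked demand $\bp_k\oplus\be_{d_k}$ and its use for privacy also come from \cite{YT}, and the same mask appears in two-server private information retrieval \cite{CGKS}. The nontrivial corner points of \cite{YT} all have $M\ge1$. What is added here is to store the two objects as one packet and to pair it with the delivery \eqref{packets}.

\item The proof in \cite{NR} builds a non-private scheme for $KN$ users from a $(KN,K(N-1)+1)$ MDS code over a sufficiently large field. It makes the scheme private through the reduction of \cite{Kam,AST}, restricted to demands of uniform profile, and then applies memory sharing and \eqref{ytbound}. The proof above needs no auxiliary caching problem, no MDS code and no cited theorem. At its corner point it uses $K+1$ subfiles per file, in place of $K(N-1)+1$.

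\item The family of schemes in \cite[Theorem 1]{LLK} contains the pair $(M_0,N(1-M_0))$ and is also binary. At that pair it is the closest construction to ours, since each of its packets is likewise a subfile or a sum of two subfiles of one file. Its caches are delivery signals of the scheme of \cite{YMA} for $K(N-1)+1$ users. Its packets are chosen by labelling $K(N-1)+1$ special demand vectors and decomposing every other demand vector in terms of them. In \eqref{packets} the coefficients are the masked demand bits themselves, so no labelling or decomposition is needed.

\item The pair $(\frac1{K+1},\frac{KN}{K+1})$ appears in \cite[Theorem 2]{LLKL}, where it is obtained from MDS codes, random permutations and encrypted indices, and is shown to be optimal for $N\le K$. The privacy established for that scheme is $I(\bd_{\tilde k};d_k,Z_k,X)=0$, without conditioning on $\bW$. This is weaker than \eqref{priv}: it allows rate $\min\{N,K\}$ at $M=0$ \cite{GRK}, whereas \eqref{priv} forces rate $N$. To our knowledge, for $N\ge3$ the pair had not previously been achieved under \eqref{priv}.
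\end{itemize}

\section{Examples}
\label{examples}

In both examples $K=2$, $M=\frac13$ and $F$ is a multiple of 3. Each file has three subfiles, indexed $0,1,2$, and no remainder.

\subsection{Example 1 ($N=K=2$)}
Call the files $A$ and $B$. Suppose that the keys are $\bp_1=(0,0)$ and $\bp_2=(1,0)$.
\begin{itemize}
\item Placement Phase: The caches are $Z_1=A_1\oplus B_1$ and $Z_2=A_2\oplus B_2\oplus A_0$.
\item Delivery Phase: For the demands $(A,B)$, the server sends $\bq_1=(1,0)$, $\bq_2=(1,1)$ and
$$A_1\oplus A_0,\quad B_1,\quad A_2\oplus A_0,\quad B_2\oplus B_0.$$
\end{itemize}
User 1 adds the first two packets to $Z_1$ and finds $A_0$, and then $A_1$ and $A_2$. User 2 adds the last two packets to $Z_2$ and finds $B_0$, and then $B_2$. It receives $B_1$ directly. This gives the pair $(\frac13,\frac43)$ of \cite{KRD}.

Table \ref{tab} illustrates privacy. For each user and each demand, exactly one key leads to this broadcast, and all keys are equally likely.

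\begin{table}[ht]
\centering
\caption{Keys and caches consistent with the broadcast of Example 1.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|l|}
\hline
User & Demand & Key & Cache content\\ \hline
1 & $A$ & $(0,0)$ & $A_1\oplus B_1$\\
1 & $B$ & $(1,1)$ & $A_1\oplus B_1\oplus A_0\oplus B_0$\\ \hline
2 & $A$ & $(0,1)$ & $A_2\oplus B_2\oplus B_0$\\
2 & $B$ & $(1,0)$ & $A_2\oplus B_2\oplus A_0$\\ \hline
\end{tabular}
\end{table}

\subsection{Example 2 ($N=3$, $K=2$)}
Here Theorem \ref{old} stops at $M_0=\frac15$. Call the files $A$, $B$ and $C$, and suppose that $\bp_1=(0,1,1)$ and $\bp_2=(1,0,1)$.
\begin{itemize}
\item Placement Phase: The caches are
\begin{align*}
Z_1&=A_1\oplus B_1\oplus C_1\oplus B_0\oplus C_0,\\
Z_2&=A_2\oplus B_2\oplus C_2\oplus A_0\oplus C_0.
\end{align*}
\item Delivery Phase: For the demands $(A,C)$, the server sends $\bq_1=(1,1,1)$, $\bq_2=(1,0,0)$ and
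$$\begin{array}{lll}
A_1\oplus A_0, & B_1\oplus B_0, & C_1\oplus C_0,\\
A_2\oplus A_0, & B_2, & C_2.
\end{array}$$
\end{itemize}
Adding the first row to $Z_1$ gives $A_0$, and the first column then yields the rest of $A$. Adding the second row to $Z_2$ gives $C_0$, and the last column then yields the rest of $C$. The rate is 2, which is optimal at $M=\frac13$ by Theorem \ref{main}.

\section{Future Work}
For $K,N\ge2$, the scheme \eqref{cache}--\eqref{packets} accounts for the whole first segment of the rate-memory trade-off under \eqref{priv}. We do not determine the trade-off beyond $M=\frac1{K+1}$. Under the weaker privacy condition, a further segment is known for $N\le K\le2N-2$ \cite{LLKL}. It would be interesting to know whether an equally direct scheme attains that segment under \eqref{priv}.

\begin{thebibliography}{99}

\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

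\bibitem{YMA} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, pp. 1281--1296, 2018.

\bibitem{CFL} Z. Chen, P. Fan and K. B. Letaief, ``Fundamental limits of caching: improved bounds for users with small buffers,'' \emph{IET Commun.}, vol. 10, no. 17, pp. 2315--2318, 2016.

\bibitem{WC} K. Wan and G. Caire, ``On coded caching with private demands,'' arXiv:1908.10821, 2019.

\bibitem{Kam} S. Kamath, ``Demand private coded caching,'' arXiv:1909.03324, 2019.

\bibitem{KRD} S. Kamath, J. Ravi and B. K. Dey, ``Demand-private coded caching and the exact trade-off for $N=K=2$,'' arXiv:1911.06995, 2019.

\bibitem{AST} V. R. Aravind, P. K. Sarvepalli and A. Thangaraj, ``Coded caching with demand privacy: constructions for lower subpacketization and generalizations,'' arXiv:2007.07475, 2020.

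\bibitem{GRK} C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey and N. Karamchandani, ``Fundamental limits of demand-private coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 6, pp. 4106--4134, 2022.

\bibitem{YT} Q. Yan and D. Tuninetti, ``Fundamental limits of caching for demand privacy against colluding users,'' arXiv:2008.03642, 2020.

\bibitem{NR} K. K. K. Namboodiri and B. S. Rajan, ``Optimal demand private coded caching for users with small buffers,'' arXiv:2101.08745, 2021.

\bibitem{LLK} Q. Lu, N. Liu and W. Kang, ``Demand private coded caching: the two-file case,'' arXiv:2404.06884, 2024.

\bibitem{LLKL} Q. Lu, N. Liu, W. Kang and C. Li, ``Demand private coded caching: small cache size,'' arXiv:2504.18242, 2025.

\bibitem{XCCX} Y. Xu, D. Cao, X. Chen and Y. Xu, ``Demand-private coded caching in the large-cache regime,'' arXiv:2612.34606, 2026.

\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, no. 6, pp. 965--981, 1998.

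\end{thebibliography}

\end{document}
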